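# A sharp viscosity threshold for double inertial extragradient-type methods without safeguards in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ofem et al. pass the inertial terms of a viscosity subgradient extragradient method through arbitrary nonexpansive mappings. A safeguard keeps these terms negligible relative to the viscosity parameter $\alpha_m$. We determine how much viscosity can replace the safeguard for smooth convex minimization in Hilbert spaces, with no additional fixed point constraint. Let $\alpha_m=a/(m+m_0)$, let the viscosity mapping be constant, and take the inertial weights $(m-1)/(m+\nu-1)$ with $\nu\ge1/4$. For $a<1/2$ and any admissible step size parameters, we construct a convex function and a single nonexpansive mapping for which the iterates grow like a power of $m$. For $a>1/2$, we prove strong convergence on every problem and for all nonexpansive mappings, provided that the relaxation parameter is one and the ratio in the step size rule vanishes at a suitable rate. Under the same provisions, every constant weight below one is admissible if and only if $a\ge1/2$.

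**Keywords:** variational inequality problem; subgradient extragradient method; nonlinear inertia; viscosity; strong convergence; lower bound

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C25

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $M\subset H$ is nonempty, closed and convex, and $P_M$ is the metric projection onto $M$. Given $G:H\to H$, the variational inequality problem (VIP) asks for $u^\star\in M$ with
$$\langle Gu^\star,u-u^\star\rangle\ge0,\quad\forall u\in M.\tag{1.1}$$
When $G$ is the gradient of a convex function $g$, the solution set $VI(M,G)$ consists of the minimizers of $g$ on $M$.

Korpelevich's extragradient method [9] solves (1.1) with two projections onto $M$ per iteration. He [8] and Censor et al. [4] reduced this to one, and Dong et al. [5] combined their two devices. Such schemes are often equipped with the adaptive step size of Liu and Yang [11] and with Moudafi's viscosity term [14]; see, for example, [18].

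Recently, Ofem et al. [15] added two inertial steps of an unusual form,
$$s_m=u_m+\phi_m(Ku_m-Ku_{m-1}),\qquad r_m=u_m+\theta_m(Ju_m-Ju_{m-1}),$$
where $K$ and $J$ are arbitrary nonexpansive mappings. They obtained strong convergence to a common solution of a pseudo-monotone VIP and a quasi-nonexpansive fixed point problem. Their weights satisfy
$$\phi_m\le\min\left\{\frac{m-1}{m+\nu-1},\ \frac{\epsilon_m}{\|u_m-u_{m-1}\|}\right\},\qquad\frac{\epsilon_m}{\alpha_m}\to0,\tag{1.2}$$
and likewise for $\theta_m$. We call the second entry of the minimum the *safeguard*. It makes the inertial terms $o(\alpha_m)$, so that they can be treated as errors.

Several results dispense with a safeguard. For $K=I$, Alvarez and Attouch [1] and Maulén et al. [12] obtained weak convergence with weights bounded away from one. Attouch et al. [2] combined vanishing damping with Tikhonov regularization in continuous time. Morin et al. [13] allow nonlinear momentum, but it is tied to the kernel of a resolvent, and a fixed momentum mapping must have Lipschitz constant below $1/2$.

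The closest negative results concern relative errors. Proximal steps with such errors need a corrective step [17], and Gárciga Otero et al. [6] showed that this remains so for convex minimization in infinite dimensions. For gradient steps with relative errors, see [20]. In those models the error is chosen afresh at each iteration. In [15], all perturbations come from one mapping $K$, which constrains every pair of iterates.

Both applications in [15] are convex minimization problems. This suggests the following question:

*On convex problems, how much viscosity is needed if the safeguard is deleted and $K$ remains arbitrary?*

We answer it for $\alpha_m=a/(m+m_0)$, taking the fixed point mapping to be the identity. All our positive results use the relaxation parameter $\rho=1$.

- Let the viscosity mapping $f$ be constant and $\phi_m=(m-1)/(m+\nu-1)$. For every $a<1/2$ and $\nu>0$, the iterates can be unbounded. No admissible choice of the relaxation or step size parameters prevents this (Theorem 4.1).
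- In the same setting, $a>\max\{1/2,1-2\nu\}$ gives strong convergence if the step size ratio tends to zero at a suitable rate (Theorem 3.1). The threshold is therefore exactly $1/2$ when $\nu\ge1/4$. The choice $\alpha_m=1/(2m+20)$ in the experiments of [15] lies on it.
- For constant $f$, a constant weight $\phi<1$ and a vanishing ratio, convergence holds when $a>(1-\sqrt{1-\phi^2})/2$ and can fail when $a<(1-\sqrt{1-\phi^2})/\pi$. A finer lower bound tends to $1/2$ as $\phi\to1$.
- For a general $k$-contraction $f$, a constant weight $\phi$, $a\ge1$ and a vanishing ratio, convergence holds when $\phi^2+k^2<1$ and can fail when $\phi^2+k^2>1$.

Section 2 collects the tools. Section 3 contains the convergence theorems and Section 4 the lower bounds. Section 5 returns to the applications of [15], and Section 6 lists the cases left open.

## 2. Preliminaries

A mapping is nonexpansive if it is $1$-Lipschitz, and a $k$-contraction if it is $k$-Lipschitz with $k<1$.

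**Lemma 2.1.** [3] *Let $C\subset H$ be nonempty, closed and convex, and let $y\in C$. Then $y=P_Cu$ if and only if $y$ maximizes $\langle u-y,\cdot\rangle$ on $C$. The mapping $P_C$ is nonexpansive and is the gradient of the convex function $u\mapsto\max_{y\in C}(\langle y,u\rangle-\frac12\|y\|^2)$.*

**Lemma 2.2.** (Kirszbraun–Valentine [19]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3.** [21] *Suppose $0\le a_m\le(1-\lambda_m)a_{m-1}+\sigma_m$, where $\lambda_m\in[0,1]$, $\sum\lambda_m=\infty$, $\sigma_m\ge0$ and $\sum\sigma_m<\infty$. Then $a_m\to0$.*

Our upper and lower bounds come from the same function. Let $\mathbb E_\omega$ denote expectation for a centered Gaussian variable $\xi$ of variance $\omega^2$. For $\phi\in[0,1]$, put
$$\Psi_\phi(\xi)=\phi|\xi|\sqrt{1+\xi^2}-\xi^2,\qquad a^+(\phi)=\sup_{\xi\in\mathbb R}\Psi_\phi(\xi),\qquad a^-(\phi)=\sup_{\omega>0}\mathbb E_\omega\Psi_\phi(\xi).$$

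**Lemma 2.4.** *We have*
$$a^+(\phi)=\frac{1-\sqrt{1-\phi^2}}2,\qquad\frac2\pi a^+(\phi)\le a^-(\phi)\le a^+(\phi),\qquad\lim_{\phi\uparrow1}a^-(\phi)=a^-(1)=\frac12.$$

*Proof.* The substitution $|\xi|=\sinh(y/2)$ gives $2\Psi_\phi=1+\phi\sinh y-\cosh y$, which yields $a^+$. Clearly $a^-\le a^+$. Jensen's inequality for the Euclidean norm of $(|\xi|,\xi^2)$ gives
$$\mathbb E_\omega\Psi_\phi\ge\phi\sqrt{2\omega^2/\pi+\omega^4}-\omega^2=\tfrac2\pi\Psi_\phi\big(\omega\sqrt{\pi/2}\big).$$
Next, $0\le\Psi_1\le1/2$ and $\Psi_1(\xi)\to1/2$ as $|\xi|\to\infty$, so $a^-(1)=1/2$. Finally, $a^-$ is a supremum of continuous increasing functions of $\phi$, hence left continuous. □

## 3. Main results

We work under the following conditions.

$(C_1)$ The function $g:H\to\mathbb R$ is convex, $G=\nabla g$ is $L$-Lipschitz, and $\Omega=VI(M,G)\ne\emptyset$.

$(C_2)$ The mappings $K,J:H\to H$ are nonexpansive, and $f:H\to H$ is a $k$-contraction.

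$(C_3)$ $\alpha_m=a/(m+m_0)\in(0,1)$ with $a>0$, and $\phi_m,\theta_m\in[0,1]$.

$(C_4)$ $p_m\ge0$, $\mu_m>0$ and $\mu_m\to\mu\in[0,1)$. With $\underline\mu_m=\min_{j\le m}\mu_j$, we have $m\underline\mu_m\to\infty$ and $\sum p_m/\underline\mu_m<\infty$.

Let $u^\star$ be the unique fixed point of the contraction $P_\Omega\circ f$.

**Algorithm 3.1.**

**Initialization:** Take $\eta_1>0$, $\rho\in(0,2)$ and $u_0,u_1\in H$. For $m\ge1$, perform the following steps.

**Step 1:** Put
$$s_m=u_m+\phi_m(Ku_m-Ku_{m-1}),\qquad r_m=u_m+\theta_m(Ju_m-Ju_{m-1}).$$

**Step 2:** Put
$$w_m=P_M(s_m-\eta_mGs_m),\qquad v_m=s_m-w_m-\eta_m(Gs_m-Gw_m).$$

**Step 3:** Put $z_m=P_{T_m}(s_m-\rho\eta_m\delta_mGw_m)$, where
$$T_m=\{u:\langle s_m-\eta_mGs_m-w_m,u-w_m\rangle\le0\},\qquad\delta_m=\frac{\langle s_m-w_m,v_m\rangle}{\|v_m\|^2},$$
and $\delta_m=0$ if $v_m=0$.

**Step 4:** Put
$$u_{m+1}=\alpha_mf(r_m)+(1-\alpha_m)z_m,\qquad\eta_{m+1}=\min\left\{\frac{\mu_m\|s_m-w_m\|}{\|Gs_m-Gw_m\|},\ \eta_m+p_m\right\},$$
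where the quotient is $+\infty$ if $Gs_m=Gw_m$.

**Remark 3.1.** This is Algorithm 3.1 of [15] with the identity as fixed point mapping and without the safeguards. We also omit the stopping test, which does not identify $u^\star$. In [15] the ratio is $\mu_m=q_m+h_m\mu$, with $0\le q_m\to0$, $1\le h_m\to1$, $\mu\in(0,1)$ and $\sum p_m<\infty$. Condition $(C_4)$ covers all these choices. It also allows the endpoint $\mu=0$, for instance $\mu_m=m^{-3/4}$ and $p_m=m^{-2}$.

Put $\varepsilon_m=\eta_m\|Gs_m-Gw_m\|/\|s_m-w_m\|$, with $\varepsilon_m=0$ if $s_m=w_m$.

**Lemma 3.1.** *Under $(C_1)$ and $(C_4)$, we have $m\eta_m\to\infty$, $\sum p_m/\eta_m<\infty$ and $\limsup\varepsilon_m\le\mu$. If $\sum\mu_m^2<\infty$, then $\sum\varepsilon_m^2<\infty$.*

*Proof.* Condition $(C_4)$ implies $\sum p_m<\infty$. Induction gives $\eta_m\ge\min\{\eta_1,\underline\mu_m/L\}$, which proves the first two assertions. The others follow from
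$$\varepsilon_m\le\mu_m+L(\eta_m-\eta_{m+1})_+,\qquad\sum(\eta_m-\eta_{m+1})_+\le\eta_1+\sum p_m.\qquad□$$

The next lemma views Steps 2 and 3 as an inexact proximal step, in the spirit of [17].

**Lemma 3.2.** *Under $(C_1)$,*
$$\eta_m\big(g(w_m)-g(y)\big)\le\langle v_m,w_m-y\rangle,\quad\forall y\in M.\tag{3.1}$$
*If $\rho=1$ and $\varepsilon_m\le1/2$, then*
$$\|z_m-w_m\|\le2\varepsilon_m\|s_m-z_m\|,\qquad\|v_m-(s_m-z_m)\|\le4\varepsilon_m\|s_m-z_m\|.\tag{3.2}$$

*Proof.* Let $d=s_m-w_m$ and $n=d-\eta_mGs_m$. Then $v_m=\eta_mGw_m+n$ and $\langle n,w_m-y\rangle\ge0$. Convexity gives (3.1).

If $d=0$, then $v_m=0$ and $z_m=w_m=s_m$. Otherwise $\|v_m-d\|=\varepsilon_m\|d\|$ implies $\delta_m>0$, and
$$w_m=P_{T_m}(w_m+\delta_mn),\qquad z_m=P_{T_m}(w_m+\delta_mn+d-\delta_mv_m).$$
Since $\delta_mv_m$ is the projection of $d$ onto $\mathbb Rv_m$, we get
$$\|z_m-w_m\|\le\|d-\delta_mv_m\|\le\|d-v_m\|=\varepsilon_m\|d\|.$$
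Hence $\|d\|\le2\|s_m-z_m\|$, and (3.2) follows. □

In the proofs of this section we translate the origin so that $u^\star=0$. Writing $f_0=f(0)$, we then have $\langle f_0,y\rangle\le0$ for all $y\in\Omega$. Put
$$t_m=m+m_0-a,\quad x_m=u_{m+1},\quad\Delta_m=x_m-x_{m-1},\quad V_m=t_m\Delta_m,\quad R_m=\|x_m\|^2+t_m\|\Delta_m\|^2,$$
$$E_m=t_m(s_m-u_m)+a(f(r_m)-f_0),\qquad Q_m=t_m(s_m-z_m)-af_0.$$
Since $\alpha_m/(1-\alpha_m)=a/t_m$, Step 4 gives
$$t_m(z_m-x_m)=a(x_m-f(r_m)),\qquad Q_m=E_m-V_m-ax_m.\tag{3.3}$$

**Lemma 3.3.** *Assume $(C_1)$–$(C_4)$ and $\rho=1$. Let $Z_m\ge\|Q_m\|^2+R_m$, and suppose that either $\sum\mu_m^2<\infty$ or $Z_m\ge\|V_m\|^2$ for all $m$. Suppose there are $N\ge1$, $c\in(0,1)$ and numbers $\Gamma_m$ such that, for large $m$, we have $cR_m\le\Gamma_m\le R_m/c$ and*
$$\langle Q_m,Nx_m+V_m\rangle\le t_m(\Gamma_{m-1}-\Gamma_m)-cZ_m.\tag{3.4}$$
*Then there are $\mu_0,C_0>0$, depending only on $a,N,c$, such that $\mu<\mu_0$ implies*
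$$\limsup\|u_m\|^2\le C_0\mu\|f_0\|^2.$$

*Proof.* Fix $\kappa\in(\mu,\mu_0)$, where $\mu_0\le1/2$ will be chosen below. All estimates are for sufficiently large $m$, so that $\varepsilon_m\le\kappa$. The constants in $O(\cdot)$ depend only on $a,N,c$. Define
$$\Sigma_m=Z_m+Z_{m-1}+Z_{m-2},\qquad Y_m^2=\Sigma_m+\|f_0\|^2,\qquad A_m=t_m\eta_m\big(g(w_m)-g(0)\big)\ge0,$$
$$W_m=A_m-a\langle f_0,x_m\rangle+\Gamma_m+\frac c{4t_m}(2Z_m+Z_{m-1}).$$

**Claim 1.** There are $c_1,C_1>0$, depending only on $a,N,c$, and summable sequences $\tau_m,\sigma_m\ge0$ such that
$$\Big(1+\frac{c_1}{t_m}\Big)W_m\le W_{m-1}+\frac{D_m}{t_m}+\tau_mA_{m-1}+\sigma_mR_m,\tag{3.5}$$
where $D_m=Na\langle f_0,x_m\rangle-c_1\|x_m\|^2+C_1\kappa\|f_0\|^2$.

For $m-2\le j\le m$ we have $\|\Delta_j\|\le Y_m/\sqrt{t_j}\le\kappa Y_m$. Thus, for $j\in\{m-1,m\}$, both $x_j$ and $r_j$ equal $x_m+O(\kappa Y_m)$. By (3.2) and (3.3),
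$$t_j(w_j-x_j)=a(x_m-f(x_m))+O(\kappa Y_m),\qquad j\in\{m-1,m\}.\tag{3.6}$$
The right-hand side is $O(Y_m)$. Using (3.2) once more, we obtain
$$w_m=x_m+O(\kappa Y_m),\qquad t_{m-1}(w_m-w_{m-1})=V_m+O(\kappa Y_m),\qquad t_mv_m=Q_m+af_0+O(\varepsilon_mY_m).$$
Inequality (3.1) with $y=0$ now gives
$$A_m\le\langle Q_m+af_0,x_m\rangle+O(\kappa Y_m^2).\tag{3.7}$$
Let $\tau_m=p_{m-1}/\eta_{m-1}$, which is summable by Lemma 3.1. Then $\eta_m\le(1+\tau_m)\eta_{m-1}$, and (3.1) with $y=w_{m-1}$ gives
$$t_m\big(A_m-(1+\tau_m)A_{m-1}\big)\le A_m+\langle Q_m+af_0,V_m\rangle+O(\kappa Y_m^2)+O(\varepsilon_mY_m\|V_m\|).$$
If $Z_m\ge\|V_m\|^2$, the last term is $O(\kappa Y_m^2)$. Otherwise $\sum\varepsilon_m^2<\infty$, and we use
$$\varepsilon_mY_m\|V_m\|\le\kappa Y_m^2+\kappa^{-1}\varepsilon_m^2t_mR_m.$$
In both cases, the last term is at most $O(\kappa Y_m^2)+t_m\sigma_mR_m$ with $\sum\sigma_m<\infty$.

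On the right-hand side, bound $A_m$ by $NA_m$ and apply (3.7) and (3.4). The last summand of $W_m$ contributes at most $\frac c4(2Z_m-Z_{m-1}-Z_{m-2})$ to $t_m(W_m-W_{m-1})$. Therefore
$$t_m(W_m-W_{m-1}-\tau_mA_{m-1}-\sigma_mR_m)\le Na\langle f_0,x_m\rangle-\frac c4\Sigma_m+O(\kappa Y_m^2).$$
Choose $\mu_0$ so small that the error term is at most $\frac c8\Sigma_m+O(\kappa)\|f_0\|^2$. By (3.7),
$$W_m+\|x_m\|^2\le O(\Sigma_m)+O(\kappa)\|f_0\|^2.$$
This proves (3.5).

**Claim 2.** The sequences $A_m$, $R_m$ and $Z_m/t_m$ are bounded.

Young's inequality gives
$$\widehat W_m:=W_m+\frac{a^2\|f_0\|^2}{2c}\ge A_m+\frac c2R_m+\frac{cZ_m}{2t_m}.$$
The numbers $D_m$ are bounded above. Hence, for some $D>0$, (3.5) yields
$$\Big(1+\frac{c_1}{t_m}-\frac{2\sigma_m}c\Big)\widehat W_m\le(1+\tau_m)\widehat W_{m-1}+\frac{c_1D}{t_m}.$$
It follows that
$$\max\{\widehat W_m,D\}\le\frac{1+\tau_m}{1-2\sigma_m/c}\max\{\widehat W_{m-1},D\}.$$
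The product of these factors converges, which proves the claim.

**Claim 3.** $\limsup\|x_m\|^2\le C_1\kappa\|f_0\|^2/(cc_1)$.

By Claim 2, $Y_m/t_m\to0$, so (3.6) gives $w_m-x_m\to0$. Also $g(w_m)-g(0)=A_m/(t_m\eta_m)\to0$. By weak lower semicontinuity, every weak cluster point of $\{x_m\}$ lies in $\Omega$. Thus $\limsup\langle f_0,x_m\rangle\le0$.

For any $\beta>C_1\kappa\|f_0\|^2/c_1$ we now have $D_m\le c_1\beta$ eventually. By (3.5) and Claim 2, Lemma 2.3 applies to $(W_m-\beta)_+$, so $\limsup W_m\le\beta$. The claim follows from $c\|x_m\|^2\le W_m+a\langle f_0,x_m\rangle$.

Letting $\kappa\downarrow\mu$ completes the proof. □

To verify (3.4), we use two identities. Let $b>0$, $X=Nx_m$ and $\bar a=a/N$. Expanding by means of (3.3) gives
$$\begin{aligned}\langle Q_m,X+V_m\rangle={}&\frac{\|E_m\|^2}{4b}-(1-b)\|V_m\|^2-(1+\bar a-2b)\langle X,V_m\rangle-(\bar a-b)\|X\|^2\\&-\frac1{4b}\|Q_m+(1-2b)V_m+(\bar a-2b)X\|^2.\end{aligned}\tag{3.8}$$
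Moreover,
$$2\langle x_m,V_m\rangle=t_m\big(\|x_m\|^2-\|x_{m-1}\|^2+\|\Delta_m\|^2\big).\tag{3.9}$$

**Theorem 3.1.** *Assume $(C_1)$–$(C_4)$. Let $f$ be constant, $\rho=1$ and $\sum\mu_m^2<\infty$. Suppose that, for some $\nu>0$,*
$$\phi_m\le\frac{m-1}{m+\nu-1},\qquad a>\max\Big\{\frac12,\ 1-2\nu\Big\}.$$
*Then the sequence $\{u_m\}$ generated by Algorithm 3.1 converges strongly to $u^\star$.*

*Proof.* Write $\hat\phi_m=(m-1)/(m+\nu-1)$. Since $f$ is constant, $\|E_m\|\le t_m\hat\phi_m\|\Delta_{m-1}\|$. Take $N=1$, $b=1/2$ and
$$\Gamma_m=\frac a2\|x_m\|^2+\frac12t_{m+1}\hat\phi_{m+1}^2\|\Delta_m\|^2.$$
By (3.8) and (3.9),
$$\begin{aligned}\langle Q_m,x_m+V_m\rangle\le{}&t_m(\Gamma_{m-1}-\Gamma_m)-\Big(a-\frac12\Big)\|x_m\|^2-\frac12\|Q_m+(a-1)x_m\|^2\\&-\frac12\big(t_m+a-t_{m+1}\hat\phi_{m+1}^2\big)t_m\|\Delta_m\|^2.\end{aligned}$$
The last bracket tends to $a+2\nu-1>0$. Hence (3.4) holds with $Z_m=\|Q_m\|^2+R_m$ and some $c>0$. Since $\mu=0$, Lemma 3.3 gives the result. □

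For weights bounded away from one, a small positive limit $\mu$, as in [15], is also allowed.

**Theorem 3.2.** *Assume $(C_1)$–$(C_4)$, $\rho=1$ and $\phi_m\le\phi<1$. Suppose that either*

*(i) $f$ is constant and $a>a^+(\phi)$, or*

*(ii) $a\ge1$ and $\phi^2+k^2<1$.*

*Then there are $\mu_0,C_0>0$, depending only on $a,\phi,k$, such that $\mu<\mu_0$ implies*
$$\limsup\|u_m-u^\star\|^2\le C_0\,\mu\,\|f(u^\star)-u^\star\|^2.$$
*In particular, for such $\mu$ the iterates are bounded, and they converge strongly to $u^\star$ if $\mu=0$ or $f(u^\star)=u^\star$.*

*Proof.* We verify (3.4) with $Z_m=\|Q_m\|^2+R_m+\|V_m\|^2$.

(i) Choose $b$ with $a^+(\phi)<b<\min\{a,1/2\}$. Then $\phi^2<4b(1-b)$, so we may choose $\beta\in(\phi^2/(4b),1-b)$. Take $N=1$ and
$$\Gamma_m=\frac{1+a-2b}2\|x_m\|^2+\beta t_{m+1}\|\Delta_m\|^2.$$
By (3.8) and (3.9), the difference $\langle Q_m,Nx_m+V_m\rangle-t_m(\Gamma_{m-1}-\Gamma_m)$ is at most
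$$-\Big(1-b-\frac{\beta t_{m+1}}{t_m}\Big)\|V_m\|^2-(a-b)\|x_m\|^2-\frac1{4b}\|Q_m+(1-2b)V_m+(a-2b)x_m\|^2.$$

(ii) Choose $\beta\in(\phi^2+k^2,1)$. We have $\|E_m\|\le(\phi t_m+ak)\|\Delta_{m-1}\|+ak\|x_{m-1}\|$. For large $m$, the Cauchy–Schwarz inequality gives
$$\|E_m\|^2\le\beta\big(t_m^2\|\Delta_{m-1}\|^2+a^2\|x_{m-1}\|^2\big).$$
Take $N=a$, $b=1/2$ and
$$\Gamma_m=\frac a2\|x_m\|^2+\frac\beta2\Big(t_{m+1}\|\Delta_m\|^2+\frac{a^2\|x_m\|^2}{t_{m+1}}\Big).$$
The same difference is now at most
$$-\frac12\Big(1-\frac{\beta t_{m+1}}{t_m}\Big)\|V_m\|^2-\frac{(1-\beta)a^2}2\|x_m\|^2-\frac12\|Q_m\|^2.$$

In both cases the bound is eventually at most $-cZ_m$, with $c$ depending only on $a,\phi,k$. Lemma 3.3 applies. □

## 4. Lower bounds

We construct an expanding spiral in a Gaussian $L^2$ space. The operator $G$ will be a multiple of the projection onto the convex hull of the prescribed gradients. Goujaud et al. [7] used a projection onto a convex hull to realize planar cycles of the heavy-ball method. Here the orbit has a continuum of frequencies, and the inertial mapping must be constructed as well.

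In this section, $(C_3)$ is replaced by the following condition.

$(C_5)$ $\alpha_m\in(0,1)$, $m\alpha_m\to a\ge0$, $\phi_m>0$ for $m\ge2$, and $\phi_m\to\phi\in(0,1]$.

**Lemma 4.1.** *Assume $(C_5)$, and let $G$ and $f$ act on a Hilbert space $H_0=M$. Let $\{s_m\},\{u_m\}\subset H_0$ satisfy $s_1=u_1$ and $u_{m+1}=\alpha_mf(u_m)+(1-\alpha_m)z_m$, where $z_m$ and $\eta_{m+1}$ are computed from $s_m$ as in Algorithm 3.1. Suppose there are $c>0$ and a linear operator $\mathcal A$ with $\|\mathcal A\|<\phi$ such that, for large $m$,*
$$\begin{gathered}s_m-u_m=\mathcal A(u_m-u_{m-1})+o(\|u_m-u_{m-1}\|),\\\|u_m\|-\|u_{m-1}\|\ge c\|u_m-u_{m-1}\|.\end{gathered}\tag{4.1}$$
*Extend $G$ and $f$ to $H=H_0\oplus\mathbb R$ by $G(u,\ell)=(Gu,0)$ and $f(u,\ell)=(f(u),0)$. Then there are a nonexpansive $K:H\to H$ and a bounded real sequence $\{\ell_m\}$ such that Algorithm 3.1, with $M=H$, $J=0$ and two equal initial points, generates $(u_m,\ell_m)$.*

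*Proof.* Put $e_1=0$ and $e_m=e_{m-1}+(s_m-u_m)/\phi_m$. Fix $\beta\in(\|\mathcal A\|/\phi,1)$. By (4.1), there is $n$ such that, for $m>n$,
$$\|e_m-e_{m-1}-\phi^{-1}\mathcal A(u_m-u_{m-1})\|\le(\beta-\|\mathcal A\|/\phi)(\|u_m\|-\|u_{m-1}\|).$$
Summing gives $\|e_m-e_j\|\le\beta\|u_m-u_j\|$ for $m>j\ge n$. Hence there is $C_2$ such that $\|e_m-e_j\|\le\beta\|u_m-u_j\|+C_2$ for all $m,j\ge1$.

Let $\ell_{m+1}=(1-\alpha_m)\ell_m$, with $\ell_1>0$ so large that $\alpha_j\ell_j\sqrt{1-\beta^2}\ge C_2$ for all $j<n$. For $j<n$ and $m>j$,
$$\|e_m-e_j\|\le\beta\|u_m-u_j\|+\sqrt{1-\beta^2}\,(\ell_j-\ell_m)\le\|(u_m,\ell_m)-(u_j,\ell_j)\|.$$
Thus $K(u_m,\ell_m)=(e_m,0)$ is nonexpansive on the orbit. Extend it by Lemma 2.2, and take both initial points equal to $(u_1,\ell_1)$. By induction, Step 1 produces $(s_m,\ell_m)$, the numbers $\delta_m$ and $\eta_m$ are unchanged, and Step 4 produces $(u_{m+1},\ell_{m+1})$. □

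The next lemma supplies the gradients along the spiral. Formula (4.4) in its proof is a special case of the Wiener–Hopf factorization for Lévy processes with completely monotone jumps [10, 16]. We derive it directly.

**Lemma 4.2.** *Let $\phi\in(0,1]$ and $0\le a<a^-(\phi)$. There are $\omega>0$, $\gamma\in(0,1/2)$ and $\sigma\in(0,\phi)$ with the following property. Put*
$$\zeta(\xi)=\gamma+i\xi,\qquad B(\xi)=|\gamma+i\xi|\,\frac{1-\gamma+i\xi}{|1-\gamma+i\xi|},\qquad\Phi=\sigma B-\zeta-a.$$
*Then $\psi(t)=\operatorname{Re}\mathbb E_\omega[e^{it\xi}\Phi(\xi)]$ satisfies $\psi(0)>0$ and*
$$e^{(\gamma-1)t}\psi(t)\le\psi(0)e^{-\omega^2t^2/2},\quad\forall t\in\mathbb R.\tag{4.2}$$

*Proof.* Choose $\omega$ with $a<\mathbb E_\omega\Psi_\phi$. Write $l=1-\gamma$ and define
$$\sigma=\frac{\omega^2+l(a+\gamma)}{\mathbb E_\omega\big[|\gamma+i\xi|\,|l+i\xi|\big]}.$$
As $\gamma\downarrow0$, this tends to $(\omega^2+a)/\mathbb E_\omega[|\xi|\sqrt{1+\xi^2}]<\phi$. Fix $\gamma\in(0,1/2)$ with $\sigma<\phi$.

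The definition of $\sigma$ says that $\operatorname{Re}\mathbb E_\omega[(l-i\xi)\Phi]=0$. Hence
$$l\psi(0)=\psi'(0)=\mathbb E_\omega\Big[\xi^2\Big(1-\sigma\frac{|\gamma+i\xi|}{|l+i\xi|}\Big)\Big]>0.\tag{4.3}$$

We next show that $e^{\omega^2t^2/2}\psi(t)$ is concave. On $(\gamma,l)$, let
$$\varrho_1(x)=\frac1\pi\sqrt{(x-\gamma)(l-x)},\qquad\varrho_2(x)=\frac1\pi\sqrt{\frac{x-\gamma}{l-x}}.$$
For $\operatorname{Re}z\ge0$, the Stieltjes transforms of the semicircle and arcsine densities give
$$B_1(z):=\sqrt{\gamma+z}\sqrt{l+z}=z+\frac12-\int_\gamma^l\frac{\varrho_1(x)}{x+z}\,dx,\qquad B_2(z):=\frac{\sqrt{\gamma+z}}{\sqrt{l+z}}=1-\int_\gamma^l\frac{\varrho_2(x)}{x+z}\,dx.$$
We have $B(\xi)=B_1(i\xi)B_2(-i\xi)$. Multiply the two representations and use
$$\frac1{(x+z)(y-z)}=\frac1{x+y}\Big(\frac1{x+z}+\frac1{y-z}\Big).$$
For a real constant $c_0$, this yields
$$B(\xi)=i\xi+c_0-\int_\gamma^l\Big(\frac{B_2(x)\varrho_1(x)}{x+i\xi}+\frac{B_1(x)\varrho_2(x)}{x-i\xi}\Big)dx.\tag{4.4}$$
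Since $(x\pm i\xi)^{-1}=\int_0^\infty e^{-xr\mp ir\xi}\,dr$, the integral in (4.4) equals $\int_{\mathbb R}e^{ir\xi}\varrho(r)\,dr$ for a nonnegative integrable $\varrho$. Consequently,
$$e^{\omega^2t^2/2}\psi(t)=\sigma c_0-\gamma-a+(1-\sigma)\omega^2t-\sigma\int_{\mathbb R}e^{-\omega^2(rt+r^2/2)}\varrho(r)\,dr.$$
This function is concave, so it lies below its tangent at $0$. By (4.3), that tangent is $\psi(0)(1+lt)$, which is at most $\psi(0)e^{lt}$. □

**Theorem 4.1.** *Let $\eta_1>0$ and $\rho\in(0,2)$ be arbitrary. Assume $(C_4)$ and $(C_5)$ with $a<a^-(\phi)$. On $H=M=\ell_2$, there are*

- *a convex function $g$, minimized at $0$, whose gradient is Lipschitz and sequentially weakly continuous,*
- *a nonexpansive mapping $K$, and*
- *initial points $u_0=u_1$,*

*such that Algorithm 3.1 with $f=0$, and with any $J$ and $\theta_m$, satisfies $\|u_m\|/m^\gamma\to\lambda$ for some $\gamma,\lambda>0$. In particular, this holds for every $a<1/2$ when $\phi_m=(m-1)/(m+\nu-1)$ with $\nu>0$.*

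*Proof.* Take the data of Lemma 4.2. Let $H_0$ be the complex $L^2$ space of the Gaussian law of variance $\omega^2$, with the real inner product $\operatorname{Re}\mathbb E_\omega[u\bar v]$. Put
$$h_m=m^\zeta,\qquad y(t)=e^{(\zeta-1)t}\Phi,\qquad y_m=y(\log m),\qquad C=\overline{\operatorname{conv}}\{y(t):t\ge0\}.$$
The curve $y$ is continuously differentiable, and both $\|y(t)\|$ and $\|y'(t)\|$ are constant multiples of $e^{(\gamma-1)t}$. Thus $C$ is compact and contains $0$.

For $L>0$, let $G=LP_C$. By Lemma 2.1, $G$ is the $L$-Lipschitz gradient of a convex function minimized at $0$. It maps weakly convergent sequences to norm convergent ones. Indeed, the projections lie in a compact set, and the characterization in Lemma 2.1 passes to the limit along each norm convergent subsequence.

**Claim 1.** There are $m_1$ and $C_3$, independent of $\lambda>0$, such that $P_C(y_m+\lambda h_m)=y_m$ for all $m$, and
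$$\|P_C(y_m+\lambda(h_m-\beta y_m))-y_m\|\le\frac{C_3}m\|y_m\|\qquad(m\ge m_1,\ 0\le\beta\le1/\rho).\tag{4.5}$$

For $t\ge-\log m$,
$$\langle h_m,y(\log m+t)\rangle=m^{2\gamma-1}e^{(\gamma-1)t}\psi(t).$$
By (4.2), $y_m$ maximizes $\langle h_m,\cdot\rangle$ on $C$. This gives the first assertion.

For the second, let $n=h_m-\beta y_m$. Then
$$m^{1-2\gamma}\langle n,y(\log m+t)-y_m\rangle\le-\psi(0)\big(1-e^{-\omega^2t^2/2}\big)+\frac{\|\Phi\|}{\rho m^\gamma}\|y(\log m+t)-y_m\|.$$
The last norm is at most $2\|\Phi\|$. For large $m$, the right-hand side is therefore negative whenever $|t|\ge1$. For $|t|\le1$, it is at most $-c't^2+C'|t|/m$ with fixed $c',C'>0$.

Hence $\langle n,\cdot\rangle$ attains its maximum on $C$ at a point $\tilde y=y(\log m+t)$ with $t=O(1/m)$. We have $P_C(\tilde y+\lambda n)=\tilde y$. Since $P_C$ is nonexpansive, the left-hand side of (4.5) is at most $2\|\tilde y-y_m\|=O(\|y_m\|/m)$.

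**Claim 2.** Put $\eta=\eta_1+\sum p_m$, $\lambda=\rho\eta L$ and $s_m=y_m+\lambda h_m$. If $L$ is small enough, the step sizes computed from $\{s_m\}$ satisfy $\eta_{m+1}=\eta_m+p_m$ for all $m$.

Since $m\mu_m\to\infty$, there is $m_2\ge m_1$ such that $C_3/(\eta_1m)\le\mu_m/\eta$ for $m\ge m_2$. Take $L=\underline\mu_{m_2}/\eta$. Assume inductively that $\eta_m=\eta_1+\sum_{j<m}p_j$. Claim 1 gives $Gs_m=Ly_m$, so
$$w_m=y_m+\lambda\Big(h_m-\frac{\eta_m}{\rho\eta}y_m\Big).$$
The quotient $\|Gs_m-Gw_m\|/\|s_m-w_m\|$ is always at most $L$. By (4.5), it is at most $C_3/(\eta_1m)$ for $m\ge m_1$. It is therefore at most $\mu_m/\eta$ for every $m$, which gives $\eta_{m+1}=\eta_m+p_m$.

**Claim 3.** The sequences $s_m$ and $u_{m+1}=(1-\alpha_m)z_m$, with $u_1=s_1$, satisfy (4.1).

As the problem is unconstrained, $T_m=H_0$ and $v_m=\eta_mGw_m$. By (4.5), $\delta_m\to1$ and $z_m=s_m-\lambda y_m+o(m^{\gamma-1})$. Hence
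$$u_{m+1}=s_m-\lambda m^{\zeta-1}(\Phi+a)+o(m^{\gamma-1}),\qquad s_{m+1}-s_m=\lambda m^{\zeta-1}\zeta+o(m^{\gamma-1}).$$
For fixed $h\in H_0$, dominated convergence gives $(m+1)^{\zeta-1}h=m^{\zeta-1}h+o(m^{\gamma-1})$. Since $\zeta+\Phi+a=\sigma B$, it follows that
$$u_m-u_{m-1}=\lambda m^{\zeta-1}\zeta+o(m^{\gamma-1}),\qquad s_m-u_m=\lambda m^{\zeta-1}\sigma B+o(m^{\gamma-1}).$$
Let $\mathcal A$ be multiplication by $\sigma B/\zeta$. Its norm is $\sigma<\phi$, and the first part of (4.1) holds. Also $u_m=\lambda m^\zeta+o(m^\gamma)$, so
$$\|u_m\|-\|u_{m-1}\|\ge\frac{\langle u_m-u_{m-1},u_{m-1}\rangle}{\|u_{m-1}\|}=\lambda(\gamma+o(1))m^{\gamma-1}.$$
This proves the second part.

Lemma 4.1 now supplies $K$ on $H_0\oplus\mathbb R$, which is isometric to $\ell_2$. The additional coordinate is bounded, so the norms of the iterates are asymptotic to $\lambda m^\gamma$. Since $f=0$, neither $J$ nor $\theta_m$ affects the orbit. The last assertion follows from $a^-(1)=1/2$. □

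**Remark 4.1.** These operators satisfy all the assumptions of [15], including weak continuity. The stopping test of [15] is never triggered, because $Gs_m\ne0$ and $s_m\ne w_m$.

Call a choice of parameters *universal* if $u_m\to u^\star$ strongly in every Hilbert space, for all initial points and all data satisfying $(C_1)$ and $(C_2)$ with constant $f$.

**Corollary 4.1.** *Assume $(C_3)$, $(C_4)$, $\rho=1$ and $\sum\mu_m^2<\infty$.*

*(i) The weights $\phi_m=(m-1)/(m+\nu-1)$ with $\nu\ge1/4$ are universal if $a>1/2$, and are not universal if $a<1/2$.*

*(ii) Every constant weight $\phi\in(0,1)$ is universal if and only if $a\ge1/2$.*

*(iii) A given constant weight $\phi\in(0,1)$ is universal if $a>(1-\sqrt{1-\phi^2})/2$, and is not universal if $a<(1-\sqrt{1-\phi^2})/\pi$.*

*Proof.* Combine Theorems 3.1, 3.2(i) and 4.1 with Lemma 2.4. □

The following example shows that the bound $1$ on $\phi^2+k^2$ in Theorem 3.2(ii) cannot be raised. It also shows that Theorem 3.1 does not extend to all $k$-contractions for any $k>0$.

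**Example 4.1.** Assume $(C_5)$ with $a>0$, and let $k\in(0,1)$ satisfy $\phi^2+k^2>1$. For $\omega=a\phi/k$ we have $\sqrt{a^2+\omega^2}<ak+\phi\omega$. Thus, for small $\gamma>0$, the number $\zeta=\gamma+i\omega$ satisfies $|\zeta+a|<ak+\phi|\zeta|$.

On $H_0=\mathbb C$, take $g=0$ and $f(u)=\chi u$, where $\chi=k(\zeta+a)/|\zeta+a|$. Put $u_1=u_2=0$, $u_m=m^\zeta$ for $m\ge3$, and
$$s_m=\frac{u_{m+1}-\alpha_m\chi u_m}{1-\alpha_m}.$$
Then $z_m=s_m$, and
$$u_m-u_{m-1}=m^{\zeta-1}(\zeta+o(1)),\qquad s_m-u_m=m^{\zeta-1}(\zeta+a-a\chi+o(1)).$$
Hence (4.1) holds with $\mathcal A=(\zeta+a-a\chi)/\zeta$, whose modulus is $(|\zeta+a|-ak)/|\zeta|<\phi$. Lemma 4.1 gives an unbounded orbit in $\mathbb R^3$.

## 5. Application to optimal control and image restoration

In the control problem of [15], $M$ is a bounded box of controls in $L_2$, and the terminal state is a continuous affine function of the control. If the terminal cost is convex with Lipschitz gradient on the state space, then $(C_1)$ holds, since a minimizer exists by weak compactness. In image restoration, $(C_1)$ holds for $g(u)=\frac12\|Fu-v\|^2$ on an $\ell_1$-ball in $\mathbb R^n$.

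For either problem, take $f\equiv\bar u$ and
$$\rho=1,\quad\alpha_m=\frac1{m+1},\quad\phi_m=\frac{m-1}{m+\nu-1}\ \ (\nu>0),\quad\mu_m=m^{-3/4},\quad p_m=m^{-2}.$$
By Theorem 3.1, the iterates converge strongly to the solution nearest to $\bar u$, for every nonexpansive $K$. Neither a safeguard nor the Lipschitz constant is needed. Theorem 4.1 concerns the whole convex class, and these two subclasses may admit smaller values of $a$.

## 6. Conclusions

For convex minimization with a constant viscosity mapping, unit relaxation and a suitably vanishing step size ratio, the safeguard of [15] can be replaced by a condition on $\alpha_m$. The critical size is $1/(2m)$, both for the weights of [15] with $\nu\ge1/4$ and for the family of all constant weights below one. Below this size, a single nonexpansive inertial mapping can drive the iterates to infinity, whatever admissible step size parameters are used.

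Some cases remain open. For the weights $(m-1)/(m+\nu-1)$, these are the endpoint $a=1/2$, the range $1/2<a\le1-2\nu$, and convergence when $\mu>0$ or $\rho\ne1$. For an individual constant weight $\phi<1$, the bounds $a^-(\phi)$ and $a^+(\phi)$ differ by a factor of at most $\pi/2$, and we have not determined the exact value.
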